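\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ConvHull}{\mathrm{ConvHull}}
\newcommand{\QConvHull}{\mathrm{QConvHull}}

\title{On Quantum Conditioning:\\ A Short Proof of a Theorem of Beigi and Gohari}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning on a classical random variable is an averaging operation. Beigi and Gohari showed that conditioning on a quantum register is strictly richer. They gave three equivalent forms of the assertion that a quantum auxiliary register can always be replaced by a classical one, and refuted it with a Kochen--Specker set of 24 vectors. In this paper we give a short proof of their theorem. Three states of a qubit refute all three forms directly, and the only estimate needed is that $(\alpha+\beta)(\alpha+\gamma)\geq\alpha$ for a probability vector $(\alpha,\beta,\gamma)$. The example is a ternary source for which the qubit attains $3/2$ times the classical maximum of $I(\bF;Y)-I(\bF;Z)$ subject to $\bF-X-YZ$. We also prove the equivalence without using the counterexample, for each fixed finite classical-quantum channel and each input distribution of full support.
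\end{abstract}

\section{Introduction}

Single-letter formulas in information theory usually contain an optimization over an auxiliary system. When this system is a classical random variable $C$, an entropy conditioned on $C$ is an average of ordinary entropies, and the optimization takes place over a convex hull in a space of finite dimension. It is natural to ask whether anything is gained by letting the auxiliary system be a quantum register $\bF$ while all other variables remain classical.

Beigi and Gohari~\cite[Theorem 3]{BG} made this question precise in three ways. One may ask whether a classical variable can reproduce any list of conditional entropies $H(X_1|\bF),\dots,H(X_m|\bF)$, whether it can approximate any curve $p(x)\mapsto I(X;\bF)$, or whether it always attains
\begin{equation}\label{eq:opt}
\sup_{\bF-X-YZ} I(\bF;Y)-I(\bF;Z).
\end{equation}
Their theorem, restated as Theorem~\ref{thm:main} below, says that the three questions are equivalent and that the answer is negative. Our purpose is to give a simpler proof of it.

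\subsection{Known separations}

The counterexample of~\cite{BG} comes from entanglement-assisted zero-error communication~\cite{CLMW}. It uses 24 vectors in dimension four and the independence number of their orthogonality graph. It settles the first question. A source with a quantum advantage in~\eqref{eq:opt} is then shown to exist through the equivalence, whose proof uses a net of channels, a minimax exchange, and a comparison of concave and convex envelopes.

Smaller examples have appeared recently. Fanizza~\cite{Fanizza} shows that the non-Shannon inequality of Zhang and Yeung~\cite{ZY} can fail when it is conditioned on a qubit whose states depend on a sufficiently small parameter. Stav~\cite[Section 1.3]{Stav} observes that this gives an advantage in~\eqref{eq:opt} with $|\mx|=6$.

The closest work to ours is that of Stav~\cite{Stav}, who proves that three letters and a qubit suffice. He proves much more, namely that on three letters every increase of the dimension helps for some source. His analytic proof uses integral representations of the entropy, a determinant argument for matrix pencils, and polynomial interpolation. He also gives an explicit qubit example with $|\mathcal Y|=9$ and $|\mathcal Z|=7$, for which an advantage exceeding $0.00124$ nats is certified by computer. We do not recover his hierarchy of dimensions, nor the feature that the classical maximum in his examples is zero.

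\subsection{A simpler example}

Let $X$ be uniform on three letters. Let $Y$ be a copy of $X$ that is erased with probability $1/2$, and let $Z$ be a uniformly random letter different from $X$. Let $\bF$ encode $X$ in the trine, i.e., in three equally spaced points on a great circle of the Bloch sphere. We will see that
\begin{equation}\label{eq:values}
\max_{C-X-YZ} I(C;Y)-I(C;Z)=\frac12\log\frac43,
\qquad
I(\bF;Y)-I(\bF;Z)=\frac34\log\frac43 .
\end{equation}
The gap is about $0.104$ bits, or $0.072$ nats. The classical value follows from the identity $(\alpha+\beta)(\alpha+\gamma)=\alpha+\beta\gamma$, valid when $\alpha+\beta+\gamma=1$. The quantum value follows from the eigenvalues of a $2\times2$ matrix. This computation answers all three questions at once, so it is by itself a proof of the theorem.

An equivalence between false statements says little, whereas the argument of~\cite{BG} carries information about individual channels. We therefore also give a short proof of the equivalence for a fixed channel. Its two easy implications follow~\cite{BG}. The third uses convex duality as in~\cite{BG}, but only through one separating hyperplane. The point is that, up to a positive factor, \emph{every} finite linear combination of values of the mutual information curve has the form $I(\bF;Y)-I(\bF;Z)$.

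Several of our ingredients are known. The trine is a standard ensemble~\cite{Holevo,PW}. Inequality~\eqref{eq:key} below is the three-letter case of the fact that entropy dominates ``extropy''~\cite{LSA}. Testing a classical entropy inequality under quantum conditioning is also the idea of the six-letter example above, and a related conversion of signed weights into two observations appears in~\cite[Section 4.3]{Stav}. The continuity bound~\eqref{eq:cont} is of Alicki--Fannes type~\cite{AF} and appears in this form in~\cite[Section 5.1]{Stav}. We prove all of these facts where they are needed.

\subsection{Organization of the paper}

Section~\ref{sec:not} fixes notation and records two forms of the chain rule. Section~\ref{sec:QC} states the results. The equivalence is proved in Section~\ref{sec:a} and the example is worked out in Section~\ref{sec:b}. These two subsections are independent, and a reader who wants only the shortest proof of Theorem~\ref{thm:main} can omit the first.

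\section{Notations}\label{sec:not}

Capital letters $C,X,Y,\dots$ stand for classical random variables with finite alphabets, and boldface letters $\bE,\bF$ for finite-dimensional quantum registers. A classical variable is a special case of a register. Logarithms are in base two, $0\log0=0$, and $h$ is the binary entropy function. Recall that $0\leq I(\bE;W)\leq H(W)$ for classical $W$.

We write $\bE-X-W$ if the quantity
\begin{equation}\label{eq:markov}
I(\bE;W|X)=H(W|X)+H(X|\bE)-H(XW|\bE)
\end{equation}
vanishes. Equivalently, the state of $\bE$ given $(X,W)=(x,w)$ depends only on $x$, so that $\bE$ is the output of a classical-quantum (c-q) channel $X\to\bE$.

The \emph{mutual information curve} of a c-q channel $X\to\bE$ is the function $f_{\bE}$ whose value at $p$ is $I(X;\bE)$ for $X\sim p$. It vanishes at point masses. If $X\sim q$ and $\bE-X-W$, then $I(\bE;X)=I(\bE;W)+I(\bE;X|W)$, that is,
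\begin{equation}\label{eq:chain}
I(\bE;W)=f_{\bE}(q)-\sum_w \Pr(W=w)\,f_{\bE}\big(q(\cdot|w)\big),
\end{equation}
where $q(\cdot|w)$ is the distribution of $X$ given $W=w$.

\section{Quantum conditioning}\label{sec:QC}

For finite sets $\mx_1,\dots,\mx_m$, let $\mg$ be the set of points $\big(p,H(X_1),\dots,H(X_m)\big)$, where $p$ ranges over the joint distributions of $X_1,\dots,X_m$. Following~\cite{BG}, let $\QConvHull(\mg)$ be the set of points
\[
\big(p,H(X_1|\bF),\dots,H(X_m|\bF)\big),
\]
where both $p$ and the states $\rho^{\bF}_{x_1\dots x_m}$ are arbitrary. For a classical $\bF=C$ this point is the average of the points of $\mg$ given by the distributions $p(\cdot|c)$, and every convex combination arises in this way. So classical registers give exactly $\ConvHull(\mg)$. This set is compact because $\mg$ is compact.

\begin{theorem}[Beigi and Gohari~\cite{BG}]\label{thm:main}
\leavevmode
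\begin{enumerate}
\item[\rm(a)] Statements 1, 2 and 3 below are equivalent.
\begin{enumerate}
\item[\rm1.] For all finite sets $\mx_1,\dots,\mx_m$ we have $\QConvHull(\mg)=\ConvHull(\mg)$.
\item[\rm2.] For every c-q channel $X\to\bF$ and every $\epsilon>0$, some classical channel $X\to C$ satisfies $|f_{\bF}(p)-f_C(p)|\leq\epsilon$ for all $p$.
\item[\rm3.] For every distribution $q(x,y,z)$, the supremum~\eqref{eq:opt} is attained by a classical register.
\end{enumerate}
\item[\rm(b)] All three statements are false.
\end{enumerate}
\end{theorem}

We prove each part in a more precise form. For part (a), the channel and the input distribution may be held fixed.

\begin{theorem}\label{thm:fixed}
Fix a c-q channel $X\to\bF$, and let $X\sim q$ with $q(x)>0$ for all $x\in\mx$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Whenever $\bF-X-X_1\dots X_m$, there is a classical $C$, jointly distributed with $X_1,\dots,X_m$, such that $H(X_i|C)=H(X_i|\bF)$ for all $i$.
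\item[\rm(ii)] The curve $f_{\bF}$ is a uniform limit of curves of classical channels.
\item[\rm(iii)] For every channel $q(y,z|x)$, with $\bF-X-YZ$, there is a classical $C$ with $C-X-YZ$ and
\[
I(C;Y)-I(C;Z)\geq I(\bF;Y)-I(\bF;Z).
\]
\end{enumerate}
\end{theorem}

For part (b), one example refutes each statement explicitly.

\begin{theorem}\label{thm:example}
Let $X$ be uniform on $\{0,1,2\}$. Given $X=x$, let $Y$ equal $x$ or an erasure symbol with probability $1/2$ each, let $Z$ be independently uniform on $\{0,1,2\}\setminus\{x\}$, and let $\bF$ be a qubit in the state $(\ket0+\omega^x\ket1)/\sqrt2$, where $\omega=e^{2\pi i/3}$. Then:
\begin{enumerate}
\item[\rm1.] No classical $C$ satisfies all of $H(X|C)=H(X|\bF)$, $H(Z|C)=H(Z|\bF)$ and $H(XZ|C)=H(XZ|\bF)$.
\item[\rm2.] Every classical channel $X\to C$ has $\max_p|f_{\bF}(p)-f_C(p)|\geq\frac16\log\frac43$.
\item[\rm3.] The two equalities in~\eqref{eq:values} hold.
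\end{enumerate}
\end{theorem}

\subsection{Proof of part (a) of Theorem~\ref{thm:main}}\label{sec:a}

We first prove Theorem~\ref{thm:fixed}.

To see that (ii) implies (i), take classical channels $X\to C_n$ with $f_{C_n}\to f_{\bF}$, and attach them so that $C_n-X-X_1\dots X_m$. By~\eqref{eq:chain} we have $H(X_i|C_n)\to H(X_i|\bF)$ for every $i$. Since $\ConvHull(\mg)$ is closed, the limit is achieved by a classical variable.

To see that (i) implies (iii), apply (i) to the four variables $X$, $Y$, $Z$ and $XYZ$. The resulting $C$ has $I(C;Y)=I(\bF;Y)$ and $I(C;Z)=I(\bF;Z)$. Moreover, \eqref{eq:markov} gives $I(C;YZ|X)=I(\bF;YZ|X)=0$.

We now assume (iii) and deduce (ii) in two steps.

\medskip\noindent
\textbf{Approximation at finitely many points:}
Let $p_1,\dots,p_N$ be distributions on $\mx$. The vectors $(f_C(p_j))_{j=1}^N$ of classical channels form a convex set, since a channel may pick one of two channels by an independent coin and append the coin to its output. We claim that $(f_{\bF}(p_j))_{j=1}^N$ is in the closure of this set. If not, a separating hyperplane gives real numbers $\lambda_j$ with
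\begin{equation}\label{eq:sep}
\sum_j\lambda_jf_{\bF}(p_j)>\sum_j\lambda_jf_C(p_j)\qquad\text{for every classical channel } X\to C.
\end{equation}
Rescale them so that $\sum_j|\lambda_j|\leq\min_xq(x)$, and put $\lambda_j^{\pm}=\max(\pm\lambda_j,0)$.

On input $x$, let $Z$ be a new symbol $e_j$ with probability $\lambda_j^+p_j(x)/q(x)$, and let $Z=x$ with the remaining probability. Then $Z=e_j$ has probability $\lambda_j^+$ and leaves $X$ with distribution $p_j$, while all other outputs determine $X$. Define $Y$ in the same way from the numbers $\lambda_j^-$, independently of $Z$ given $X$. By~\eqref{eq:chain}, every register with $\bE-X-YZ$ satisfies
\[
I(\bE;Y)-I(\bE;Z)=\sum_j(\lambda_j^+-\lambda_j^-)f_{\bE}(p_j)=\sum_j\lambda_jf_{\bE}(p_j).
\]
Thus~\eqref{eq:sep} contradicts (iii), and the claim follows.

\medskip\noindent
\textbf{Approximation at all points:}
Let $0<t<1$, and suppose that $p=(1-t)s+tr$ for distributions $s$ and $r$. Applying~\eqref{eq:chain} to the coin $W$ that selects between $s$ and $r$, we get for every c-q channel $X\to\bE$
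\[
f_{\bE}(p)-(1-t)f_{\bE}(s)=I(\bE;W)+tf_{\bE}(r)\in\big[0,\;h(t)+t\log|\mx|\big].
\]
If $\frac12\|p-p'\|_1\leq t$, then $p$ and $p'$ both have such a decomposition with $s$ proportional to $\min(p,p')$. Hence
\begin{equation}\label{eq:cont}
|f_{\bE}(p)-f_{\bE}(p')|\leq h(t)+t\log|\mx|.
\end{equation}
Given $\epsilon>0$, choose $t$ so that the right hand side is at most $\epsilon/3$. Choose $p_1,\dots,p_N$ so that every $p$ has $\frac12\|p-p_j\|_1\leq t$ for some $j$. The first step gives a classical curve within $\epsilon/3$ of $f_{\bF}$ at every $p_j$, and by~\eqref{eq:cont} it is within $\epsilon$ everywhere. This proves Theorem~\ref{thm:fixed}.

\medskip\noindent
\textbf{Letting the channel vary:}
Statements 1, 2 and 3 say that (i), (ii) and (iii), respectively, hold for all channels $X\to\bF$ and all $q$ of full support. Indeed, letters of probability zero can be discarded, and for statement 1 we can take $X=(X_1,\dots,X_m)$. For statement 3 we only have to add that the supremum over classical variables is attained. By~\eqref{eq:markov}, it is the supremum of an affine function over a closed subset of the compact set $\ConvHull(\mg)$ of the four variables $X$, $Y$, $Z$, $XYZ$, so it is a maximum. \qed

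\subsection{Proof of part (b) of Theorem~\ref{thm:main}}\label{sec:b}

We prove Theorem~\ref{thm:example}. Let $u$ be the uniform distribution on $\{0,1,2\}$, and let $u_z$ be uniform on the two letters other than $z$. Note that $Z\sim u$, and that $X\sim u_z$ given $Z=z$. For a register with $\bE-X-Z$ put
\begin{equation}\label{eq:Delta}
\Delta(\bE)=\frac12I(\bE;X)-I(\bE;Z)=\frac13\sum_{z}f_{\bE}(u_z)-\frac12f_{\bE}(u),
\end{equation}
where the second equality is~\eqref{eq:chain}.

\medskip\noindent
\textbf{The classical value:}
Feed an arbitrary distribution $(\alpha,\beta,\gamma)$ into the channel $X\to Z$. The output distribution is $\frac12(\beta+\gamma,\,\alpha+\gamma,\,\alpha+\beta)$. Collecting the coefficients of $\alpha,\beta,\gamma$ and using $(\alpha+\beta)(\alpha+\gamma)=\alpha+\beta\gamma$, we find
\begin{align}
2H(Z)-2&=-(\beta+\gamma)\log(\beta+\gamma)-(\alpha+\gamma)\log(\alpha+\gamma)-(\alpha+\beta)\log(\alpha+\beta)\nonumber\\
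&=-\alpha\log(\alpha+\beta\gamma)-\beta\log(\beta+\alpha\gamma)-\gamma\log(\gamma+\alpha\beta)\nonumber\\
&\leq H(X).\label{eq:key}
\end{align}
Return to $X\sim u$ and let $C-X-Z$ with $C$ classical. Applying~\eqref{eq:key} given each value of $C$ and averaging, we get $H(Z|C)-\frac12H(X|C)\leq1$. Therefore
\begin{equation}\label{eq:classical}
\Delta(C)=H(Z|C)-\frac12H(X|C)-\frac12\log3\leq\frac12\log\frac43,
\end{equation}
with equality for $C=X$.

\medskip\noindent
\textbf{The quantum value:}
When $X\sim p$, the state of $\bF$ is
\[
\frac12\begin{pmatrix}1&\bar\mu\\ \mu&1\end{pmatrix},\qquad \mu=\sum_xp(x)\omega^x,
\]
whose eigenvalues are $(1\pm|\mu|)/2$. We have $\mu=0$ for $p=u$ and $\mu=-\omega^z/2$ for $p=u_z$. The three signal states are pure, so $f_{\bF}(u)=1$ and $f_{\bF}(u_z)=h(1/4)=2-\frac34\log3$. Therefore
\begin{equation}\label{eq:quantum}
\Delta(\bF)=\frac32-\frac34\log3=\frac34\log\frac43.
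\end{equation}

\medskip\noindent
\textbf{The three statements:}
A variable $C$ as in item 1 would satisfy $C-X-Z$ by~\eqref{eq:markov}, and it would have $\Delta(C)=\Delta(\bF)$. This contradicts~\eqref{eq:classical} and~\eqref{eq:quantum}.

For item 2, the absolute values of the coefficients on the right of~\eqref{eq:Delta} add up to $3/2$, so
\[
\frac32\max_p|f_{\bF}(p)-f_C(p)|\geq\Delta(\bF)-\Delta(C)\geq\frac14\log\frac43.
\]

For item 3, if $\bE-X-YZ$ then~\eqref{eq:chain} gives $I(\bE;Y)=\frac12I(\bE;X)$. Thus $I(\bE;Y)-I(\bE;Z)=\Delta(\bE)$, and~\eqref{eq:values} follows from~\eqref{eq:classical} and~\eqref{eq:quantum}.

Items 1, 2 and 3 refute statements 1, 2 and 3 of Theorem~\ref{thm:main}, the first with $(X_1,X_2,X_3)=(X,Z,XZ)$. \qed

\begin{remark}
Inequality~\eqref{eq:key} says that $I(X;Z)\leq I(X;Y)$ for every input distribution. In other words, the erasure channel is more capable than $X\to Z$ in the sense of K\"orner and Marton~\cite{KM}. Such a comparison survives classical side information about the input, because it can be averaged. The trine reverses it:
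\[
I(X;Z|\bF)-I(X;Y|\bF)=\Delta(\bF)-\Delta(X)=\frac14\log\frac43>0.
\]
\end{remark}

\section{Conclusion}

We showed that the difference between quantum and classical conditioning is visible in one elementary entropy inequality on three letters. Neither the register nor the input alphabet of the example can be made smaller. A one-dimensional register is trivial, and for binary $X$ classical variables attain~\eqref{eq:opt}; see~\cite[Theorem 4]{BG} for qubits and~\cite{Stav} for registers of any finite dimension.

For the source of Theorem~\ref{thm:example} we computed the classical optimum exactly, but only a lower bound on the quantum one. We do not know whether the trine is optimal among registers of all dimensions. This source may be a convenient test case for the dimension bounds sought in~\cite{BG}.

\end{document}
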